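# OPTIMAL DETERMINISTIC APPROXIMATION OF THE MINIMUM-NORM FIXED POINT OF LIPSCHITZ PSEUDOCONTRACTIONS WITH FINITELY MANY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitz pseudocontractive self-mapping of a closed convex set $C$ in a real Hilbert space, with minimum-norm fixed point $x^*$. We ask how close an iteration can come to $x^*$ if it may evaluate $T$ forever but may project onto $C$ only $N\ge1$ times. For deterministic algorithms in an infinite-dimensional space, given a Lipschitz bound $L\ge 1$ and a bound $\|x^*\|\le R$, we prove that the least worst-case limiting error is exactly
$$\frac{R}{\sqrt{5+4\sqrt N}}.$$
We also find the exact value when $\operatorname{dist}(0,C)$ is prescribed. An explicit algorithm attains both values. They do not decrease if each projection is replaced by an arbitrarily long finite round of projections and evaluations.

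2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J26, 65Y20.

*Key words and phrases.* Pseudocontraction, minimum-norm fixed point, projection, strong convergence, minimax error.

## 1. INTRODUCTION

Fixed points of a pseudocontraction $T:C\to C$ are the zeros of the monotone operator $I-T$. Regularization singles out the one of least norm, $x^*$, by pulling the iterates towards the origin. This is how the algorithm
$$x_n=\beta_nx_{n-1}+(1-\alpha_n-\beta_n)Tx_n \tag{1.1}$$
of Yao, Colao, Marino and Xu [11] works. If $0\notin C$, the pull may lead out of the domain of $T$, and those authors asked for a method covering that case.

Dong, Yao, Chen and Liou [4] responded by projecting the regularizing term. They proved that the path
$$x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t \tag{1.2}$$
converges strongly to $x^*$ as $t\to0^+$; see also Zegeye, Shahzad and Alghamdi [12]. Under conditions on the parameters and the iterates, they obtained the same conclusion for
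$$x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n. \tag{1.3}$$
Thus the hypothesis $0\in C$ is exchanged for infinitely many projections, each of which is itself a minimum-distance problem. This suggests a question.

*Are infinitely many projections necessary? If only $N$ are allowed during the whole infinite run, how close to $x^*$ can the limit be?*

We answer this for deterministic algorithms in infinite-dimensional Hilbert spaces. Suppose that a Lipschitz bound $L\ge1$ and a bound $\|x^*\|\le R$ are given, and that $d=\operatorname{dist}(0,C)\in(0,R)$. Theorem 3.5 shows that the least worst-case limiting error is the root $\delta\in(0,d/2)$ of
$$(d^2-4\delta^2)(R^2-d^2-\delta^2)=4N\delta^4. \tag{1.4}$$
Its maximum over $d$ is $R/\sqrt{5+4\sqrt N}$. The optimal algorithm keeps its projections in reserve and spends one whenever a certified lower bound for $\|x^*\|^2$ reaches the next term of an arithmetic progression.

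The timing matters. An algorithm that must finish projecting in a finite initial phase cannot guarantee an error below $R/3$, which one projection already achieves. We also show that any deterministic algorithm which always converges to $x^*$ must project infinitely often on some problem.

Earlier quantitative results measure other things. Diakonikolas [3] and Park and Ryu [9] give near-optimal and exactly optimal bounds for residuals such as $\|x-Tx\|$, which do not control $\|x-x^*\|$. For strong convergence, Kohlenbach [5] gives rates of metastability, while Neumann [8] shows that computable rates of convergence need not exist. Thekumparampil, Jain, Netrapalli and Oh [10] count projections separately from evaluations, but they bound function values in convex minimization and evaluate outside the constraint set. We know of no earlier determination of the error studied here, even up to a constant factor.

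Our algorithm uses two classical devices: outer approximation by half-spaces, as in Haugazeau's method (see [1]), and recursively averaged lower models, as in Nesterov's estimate sequences [7]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [6]. The idea of disclosing a fixed point set gradually appears, in the setting of computability, in [8].

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ is a *pseudocontraction* if $I-T$ is monotone, and is *nonexpansive* if it is $1$-Lipschitz. Nonexpansive mappings are pseudocontractions. The metric projection satisfies
$$\langle x-P_Cx,\,c-P_Cx\rangle\le0,\qquad x\in H,\ c\in C. \tag{2.1}$$

A *problem* is a pair $(C,T)$ in which $T:C\to C$ is a Lipschitz pseudocontraction with $F=Fix(T)\neq\emptyset$. The set $F$ is closed and convex (see [4, Lemma 2.1]). We use the following notation.

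- $x^*=P_F0$ is the minimum-norm fixed point.
- $\mathcal P(L,R)$ is the class of problems with $T$ $L$-Lipschitz and $\|x^*\|\le R$.
- $\mathcal P(L,R,d)$ is its subclass with $\operatorname{dist}(0,C)=d$.

An *algorithm* is a deterministic rule that makes an infinite sequence of calls. The $n$th call names a point $q_n\in H$ and is of one of two kinds.

- A *projection* returns $P_Cq_n$.
- An *evaluation* returns $Tq_n$ if $q_n\in C$, and the word "outside" otherwise.

In particular, membership in $C$ can be tested without projecting. After each call the algorithm gives an estimate $\hat y_n\in H$. All its choices depend only on the previous answers and the parameters of the class. Its *error* on a problem is
$$\limsup_{n\to\infty}\|\hat y_n-x^*\|.$$

An *$N$-projection algorithm* never makes more than $N$ projections. More generally, an algorithm may place its projections inside *rounds*. These are disjoint blocks of consecutive calls of either kind. The algorithm declares the start of a round just before a call, and its end just after an answer. An *$N$-round algorithm* for a class never starts more than $N$ rounds, and on each problem of the class it ends every round that it starts. No bound on their lengths is imposed. An $N$-projection algorithm is an $N$-round algorithm with rounds of length one.

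The first lemma is the classical convergence of the regularization path (compare [2]). As stated, it is [4, Remark 3.2 and Theorem 3.3] with $\beta=1/2$ and $t=1/\nu$, after translating $v$ to the origin.

**Lemma 2.1.** *Let $(C,T)$ be a problem and $v\in C$. For $\nu>1$, the equation $x=v+\nu(Tx-x)$ has a unique solution in $C$. This solution converges strongly to $P_Fv$ as $\nu\to\infty$.*

**Lemma 2.2.** *Let $(C,T)$ be a problem. Given $v\in C$ and a Lipschitz constant $L$ of $T$, one can compute pairs $(x_j,b_j)\in C\times H$, $j\ge2$, each by finitely many evaluations in $C$ and no projection, such that*
$$\langle b_j,x^*-x_j\rangle\ge0,\qquad x_j\to P_Fv,\qquad b_j\to P_Fv-v. \tag{2.2}$$

*Proof.* The operator $B_jx=x-v+j(x-Tx)$ is $1$-strongly monotone and has Lipschitz constant $\ell=1+j(1+L)$. The point $x-\ell^{-2}B_jx$ is a convex combination of $x$, $v$ and $Tx$. Hence $I-\ell^{-2}B_j$ maps $C$ into itself, and it is a contraction with constant $\sqrt{1-\ell^{-2}}$.

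Iterate it from $v$ until a point $x_j$ with $\|B_jx_j\|\le1/j$ is found. This point is within $1/j$ of the zero of $B_j$, so $x_j\to P_Fv$ by Lemma 2.1. Put $b_j=j(Tx_j-x_j)=x_j-v-B_jx_j$. Then $b_j\to P_Fv-v$, and the inequality in (2.2) follows from the monotonicity of $I-T$. $\square$

The next lemma builds a nonexpansive mapping in which constraints can be switched on late. For $\omega>0$, set
$$W=\{\tau\in\ell^2:0\le\tau_j\le\omega2^{-j}\ (j\ge1)\},\qquad S\tau=\tfrac12(\omega,\tau_1,\tau_2,\dots).$$
Then $S$ is a $\frac12$-contraction of $W$. Its fixed point is $\tau^*=(\omega2^{-j})_{j\ge1}$, and $\|\tau^*\|^2=\omega^2/3$.

**Lemma 2.3.** *Let $D$ be a bounded closed convex set in a Hilbert space. Let $\{G_i\}$ be an at most countable family of closed convex sets such that $P_{G_i}(D)\subset D$ and $G=D\cap\bigcap_iG_i\ne\emptyset$. Let $n_i$ be distinct positive integers and $M\ge\max\{\operatorname{diam}D,\omega\}$. Then*
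$$T(u,\tau)=\Big(u-\sum_i\Big(\frac{\tau_{n_i}}{3M}\Big)^2(u-P_{G_i}u),\ S\tau\Big) \tag{2.3}$$
*is a nonexpansive self-mapping of $D\times W$, and $Fix(T)=G\times\{\tau^*\}$.*

*Proof.* Write $t_i=\tau_{n_i}/(3M)$ and $\Phi_i=u-P_{G_i}u$. We have $\sum t_i^2\le1$, so $T$ is a self-mapping. Also $\|\Phi_i\|\le M$. Use primes for a second point $(u',\tau')$, and put
$$\Psi=\sum_i(t_i^2\Phi_i-t_i'^2\Phi_i'),\qquad A^2=\sum_i\|t_i\Phi_i-t_i'\Phi_i'\|^2,\qquad B^2=M^2\sum_i(t_i-t_i')^2,$$
with $A,B\ge0$. By (2.1), $\langle t_i^2\Phi_i-t_i'^2\Phi_i',P_{G_i}u-P_{G_i}u'\rangle\ge0$. Hence
$$\langle\Psi,u-u'\rangle\ge\sum_i\langle t_i^2\Phi_i-t_i'^2\Phi_i',\Phi_i-\Phi_i'\rangle
=A^2-\sum_i(t_i-t_i')^2\langle\Phi_i,\Phi_i'\rangle\ge A^2-B^2.$$
The $i$th term of $\Psi$ equals $t_i(t_i\Phi_i-t_i'\Phi_i')+(t_i-t_i')t_i'\Phi_i'$, so $\|\Psi\|\le A+B$ by the Cauchy–Schwarz inequality. Therefore
$$\|u-u'-\Psi\|^2\le\|u-u'\|^2+4B^2\le\|u-u'\|^2+\tfrac49\|\tau-\tau'\|^2.$$
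Since $\frac49+\frac14<1$, the mapping $T$ is nonexpansive.

Every point of $G\times\{\tau^*\}$ is fixed. Conversely, at a fixed point we have $\tau=\tau^*$, all $t_i$ are positive, and $\sum t_i^2\Phi_i=0$. For $p\in G$, (2.1) gives $\langle\Phi_i,u-p\rangle\ge\|\Phi_i\|^2$. Thus every $\Phi_i$ vanishes, and $u\in G$. $\square$

## 3. MAIN RESULTS

We begin with the algorithm and its convergence, and then show that it cannot be improved. For $d>0$, write
$$\Gamma(\delta)=\frac{4\delta^4}{d^2-4\delta^2},\qquad 0<\delta<d/2.$$
This function increases strictly from $0$ to $\infty$.

**Algorithm 3.1.** *Let $(C,T)$ be a problem with a known Lipschitz bound, and let $N\in\{1,2,\dots,\infty\}$. Compute $z=P_C0$, and suppose that $d=\|z\|>0$. Choose $\delta\in(0,d/2)$ and put*
$$s=1-\frac{4\delta^2}{d^2},\quad \theta=\frac{1+s}2,\quad \eta=\frac{1-s}{2s},\quad \Gamma=\Gamma(\delta),\quad \Lambda_k=d^2+k\Gamma .$$
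*Start with $w_1=z$ and $Y_1=0$. In stage $k\ge1$, set*
$$v_k=\frac{2sw_k+(1-s)z}{1+s},\qquad a_k=\frac1{1+s}\Big(\frac{\theta^2}{s}\|v_k\|^2+s\Lambda_{k-1}-\Gamma\Big). \tag{3.1}$$
*Generate the pairs $(x_j,b_j)$ of Lemma 2.2 for $v=v_k$. For each pair compute*
$$y_j=\theta(v_k+2b_j),\qquad \sigma_j=(1+s)\big(a_k+2\langle b_j,x_j\rangle\big)-\|y_j\|^2, \tag{3.2}$$
*and take $y_j$ as the current estimate. If $k<N$ and $\sigma_j\ge\Lambda_k$, pass to stage $k+1$ with*
$$Y_{k+1}=sY_k+(1+s)b_j,\qquad w_{k+1}=P_C[Y_{k+1}-\eta z]. \tag{3.3}$$
*Otherwise go on to the next pair.*

**Remark 3.2.** Each $v_k$ lies in $C$, so the algorithm is well defined. In stage $k$ it has made exactly $k$ projections. We shall use the identities
$$s(w_k+\eta z)=\theta v_k,\qquad s\eta^2d^2=\Gamma,\qquad (1-s)\delta^2=s\Gamma. \tag{3.4}$$

**Theorem 3.3.** *In any real Hilbert space, Algorithm 3.1 has the following properties.*

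(i) *It makes at most $\min\{N,\,1+(\|x^*\|^2-d^2)/\Gamma\}$ projections. In its last stage, $x_j$ converges strongly to some $\bar x\in F$, and $y_j$ converges strongly to some $\bar y\in H$.*

(ii) *If $N=\infty$, or if $\|x^*\|^2\le d^2+N\Gamma+\delta^2$, then $\|\bar y-x^*\|\le\delta$.*

(iii) *If $N=\infty$, then $\|\bar x-x^*\|\le\delta/\sqrt s$.*

*Proof.* We first show that every $\sigma_j$ is a lower bound for $\|x^*\|^2$. Define
$$m_k(c)=2\langle w_k+\eta z,c-w_k\rangle+\|w_k\|^2-\Lambda_{k-1},\qquad c\in H.$$
By (3.1) and (3.4),
$$s\,m_k(c)=(1+s)\big(\langle v_k,c\rangle-a_k\big). \tag{3.5}$$
Together with (3.2), this gives, for each pair of stage $k$,
$$s\,m_k(c)+2(1+s)\langle b_j,c-x_j\rangle=\|c\|^2-\|c-y_j\|^2-\sigma_j. \tag{3.6}$$

We claim that for each stage $k$ there is an affine function $\varphi_k$ with gradient $2Y_k$ such that
$$\varphi_k(x^*)\ge0\qquad\text{and}\qquad\varphi_k\le m_k\ \text{ on }C. \tag{3.7}$$
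For $k=1$ take $\varphi_1=0$, since $m_1(c)=2(1+\eta)\langle z,c-z\rangle\ge0$ on $C$. Suppose that (3.7) holds and that stage $k$ ends with the pair $(x_j,b_j)$. Put
$$\varphi_{k+1}(c)=s\varphi_k(c)+2(1+s)\langle b_j,c-x_j\rangle.$$
Its gradient is $2Y_{k+1}$, and $\varphi_{k+1}(x^*)\ge0$ by (2.2). From (3.6), (3.7) and $\sigma_j\ge\Lambda_k$ we get
$$\varphi_{k+1}(w_{k+1})\le\|w_{k+1}\|^2-\Lambda_k.$$
For $c\in C$, we now apply (2.1) to the projection in (3.3) and obtain
$$\begin{aligned}\varphi_{k+1}(c)&=\varphi_{k+1}(w_{k+1})+2\langle Y_{k+1},c-w_{k+1}\rangle\\
&\le\|w_{k+1}\|^2-\Lambda_k+2\langle w_{k+1}+\eta z,c-w_{k+1}\rangle=m_{k+1}(c).\end{aligned}$$
This proves the claim.

In particular, $m_k(x^*)\ge0$. Putting $c=x^*$ in (3.5) and (3.6), and using (2.2), we find
$$\langle v_k,x^*\rangle\ge a_k,\qquad \|x^*-y_j\|^2+\sigma_j\le\|x^*\|^2. \tag{3.8}$$
So stage $k$ can end only if $\Lambda_k\le\|x^*\|^2$. This gives the bound in (i). The convergence assertions follow from (2.2).

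Next, we estimate the limits. Let $k$ be the last stage, and write
$$v=v_k,\quad a=a_k,\quad \bar x=P_Fv,\quad b=\bar x-v,\quad \mu=\langle b,\bar x\rangle.$$
Then $\bar y=\theta(v+2b)$ and $\|\bar y\|^2=\theta^2\|v\|^2+(1+s)^2\mu$. Thus $\sigma_j$ tends to
$$\bar\sigma=(1+s)a+(1-s^2)\mu-\theta^2\|v\|^2.$$
Set $r=\theta^2\|v\|^2+s^2\mu-sa$. By (3.1),
$$s^2\bar\sigma-(1-s^2)r=s(1+s)a-\theta^2\|v\|^2=s^2\Lambda_{k-1}-s\Gamma.$$
By the last identity in (3.4), this can be written as
$$s^2(\bar\sigma-\Lambda_k)=(1-s^2)(r-\delta^2). \tag{3.9}$$
Moreover, since $\bar x+(2s+1)b+sv=2\bar y$, expansion gives
$$r-\|x^*-\bar y\|^2=\langle x^*,\bar x-x^*\rangle+(2s+1)\langle b,x^*-\bar x\rangle+s\big(\langle v,x^*\rangle-a\big). \tag{3.10}$$
The first two terms on the right are nonnegative by (2.1), applied to $x^*=P_F0$ and $\bar x=P_Fv$. The third is nonnegative by (3.8). Hence $\|x^*-\bar y\|^2\le r$.

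If $\bar\sigma\le\Lambda_k$, then $r\le\delta^2$ by (3.9), and (ii) follows. If $\bar\sigma>\Lambda_k$, then $\sigma_j>\Lambda_k$ for large $j$. As the stage does not end, we must have $k=N<\infty$. Passing to the limit in (3.8), we get
$$\|x^*-\bar y\|^2\le\|x^*\|^2-\Lambda_N\le\delta^2,$$
and (ii) follows again.

Finally, let $N=\infty$. Then the first case occurs, so $r\le\delta^2$. Adding $\langle x^*,\bar x-x^*\rangle\ge0$ and $\langle b,x^*-\bar x\rangle\ge0$ gives $\|\bar x-x^*\|^2\le\langle v,\bar x-x^*\rangle$. Therefore, by (3.8),
$$s\|\bar x-x^*\|^2\le s\big(\langle v,\bar x\rangle-a\big)=r-\|\theta v-s\bar x\|^2\le\delta^2.$$
This proves (iii). $\square$

We turn to the lower bound. After each round we disclose one new constraint on the fixed points. It raises $\|x^*\|^2$ by only about $\Gamma(\delta)$. Until the algorithm projects again, however, it leaves two candidates for $x^*$ at distance $2\delta$ from each other.

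**Proposition 3.4.** *Let $H$ be infinite-dimensional and let $d,\omega>0$. Let $\delta_1\ge\delta_2\ge\cdots$ be numbers in $(0,d/2)$ with $\sum_i\Gamma(\delta_i)<\infty$. For every algorithm that places its projections in rounds, there is a problem with $C$ compact, $T$ nonexpansive and $\operatorname{dist}(0,C)=d$ which has the following properties. Here $K\in\{0,1,\dots,\infty\}$ is the number of rounds completed on this problem.*

(a) $\displaystyle\|x^*\|^2\le d^2+\sum_{i\le K}\Gamma(\delta_i)+\delta_1^2+\omega^2$.

(b) *If $K<\infty$ and no round is left open, then the error is at least $\delta_{\max\{K,1\}}$.*

*Proof.* **Step 1. A family of problems.** Put
$$\kappa_i=\sqrt{1-4\delta_i^2/d^2},\qquad \gamma_i=\sqrt{\Gamma(\delta_i)}=\frac{2\delta_i^2}{d\kappa_i},\qquad \bar h=\frac{\gamma_1}{\kappa_1}.$$
Then $\gamma_i/\kappa_i\le\bar h$, and
$$\gamma_i\kappa_i+\frac{\delta_i^2}{\gamma_i}\Big(\kappa_i+\frac1{\kappa_i}\Big)=d. \tag{3.11}$$

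A member of the family is specified by the following data, where $i$ ranges over the positive integers not exceeding a number $K\in\{0,1,\dots,\infty\}$:

- positive integers $n_1<n_2<\cdots$, one for each $i$;
- an orthonormal system consisting of $e_0$, the vectors $e_i,f_i$, and vectors $g_j$, $j\ge1$;
- numbers $\varepsilon_i=\omega2^{-i}$, except that $\varepsilon_K=\delta_K$ is also allowed when $1\le K<\infty$.

Let $D$ be the set of coordinate vectors $u=(h,(\xi_i),(\zeta_i))$ such that
$$0\le h\le\bar h,\qquad 0\le\xi_i\le\gamma_i,\qquad 0\le\zeta_i\le\varepsilon_i,\qquad \xi_i\le\frac h{\kappa_i}+\frac{\gamma_i}{\varepsilon_i}\zeta_i . \tag{3.12}$$
Identify $D\times W$ isometrically with the set $C$ of points
$$(d+h)e_0+\sum_i(\xi_ie_i+\zeta_if_i)+\sum_j\tau_jg_j,\qquad u\in D,\ \tau\in W.$$
This set is convex, and it is compact because the coordinate bounds are square summable. Its distance from the origin is $d$.

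In the space of the coordinates $u$, define
$$G_i=\{u:\ \xi_i+\kappa_ih\ge\gamma_i,\ \text{ and }\ \xi_l=\gamma_l,\ \zeta_l=\varepsilon_l\ \text{ for all }l<i\}.$$
The projection $P_{G_i}$ replaces $(\xi_l,\zeta_l)$ by $(\gamma_l,\varepsilon_l)$ for $l<i$. If $\xi_i+\kappa_ih<\gamma_i$, it also moves $(h,\xi_i)$ in the direction $(\kappa_i,1)$ until equality holds. For $u\in D$, this move increases $h$, preserves $\xi_i-h/\kappa_i$, and ends with $\xi_i\le\gamma_i$ and $h\le\bar h$. Consequently $P_{G_i}(D)\subset D$. The point with $h=0$ and $(\xi_i,\zeta_i)=(\gamma_i,\varepsilon_i)$ for all $i$ lies in $D$ and in every $G_i$.

Define $T$ by (2.3), using for the whole family the constant
$$M=\Big(\bar h^2+\sum_{i=1}^\infty\gamma_i^2+\omega^2+d^2\Big)^{1/2}.$$
By Lemma 2.3, $T$ is a nonexpansive self-mapping of $C$, and it fixes
$$p=de_0+\sum_i(\gamma_ie_i+\varepsilon_if_i)+\sum_j\tau_j^*g_j. \tag{3.13}$$
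Since $\|x^*\|\le\|p\|$, every member of the family satisfies the inequality in (a).

Suppose that $1\le K<\infty$ and $\varepsilon_K=\delta_K$. We show that $x^*=p$. By Lemma 2.3, a fixed point $c$ differs from $p$ only in the coordinates $h,\xi_K,\zeta_K$. The definition of $G_K$ and the last inequality of (3.12) give
$$\xi_K-\gamma_K\ge-\kappa_Kh,\qquad \zeta_K-\delta_K\ge-\frac{\delta_K}{\gamma_K}\Big(\kappa_K+\frac1{\kappa_K}\Big)h.$$
Hence, by (3.11),
$$\langle p,c-p\rangle=dh+\gamma_K(\xi_K-\gamma_K)+\delta_K(\zeta_K-\delta_K)\ge0,$$
which proves that $x^*=p$.

**Step 2. Answering the calls.** We choose the data while the algorithm runs, and we also reserve some two-dimensional subspaces $\Pi_k$. Call a unit vector or a subspace *fresh* if it is orthogonal to all points queried so far and to all vectors and subspaces chosen so far. Fresh choices exist because $H$ is infinite-dimensional. On receiving $q_n$, proceed as follows.

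1. If this call starts round $1$, choose a fresh $e_0$. If it starts round $k\ge2$, choose a fresh $f_{k-1}$ and set $\varepsilon_{k-1}=\omega2^{-(k-1)}$.
2. Choose a fresh $g_n$.
3. Let $C_n$ be the set defined as $C$, with the coordinates along all vectors not yet chosen set to zero. Put $C_n=\emptyset$ if $e_0$ has not been chosen. Answer a projection by $P_{C_n}q_n$. Answer an evaluation by "outside" if $q_n\notin C_n$. Otherwise answer it by (2.3), summing over those $i$ for which $n_i$ is already defined.
4. If the algorithm now ends round $k$, set $n_k=n$ and choose a fresh $e_k$ and a fresh $\Pi_k$.

These answers involve only data already chosen. Indeed, (3.12) does not depend on $\varepsilon_k$ when $\zeta_k=0$, and $P_{G_1},\dots,P_{G_k}$ neither use nor change $\zeta_k$. Also $q_n\perp g_n$, so the shift $S$ needs no vector beyond $g_n$.

Let $K$ be the number of rounds completed in the resulting infinite run.

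If no round is ever started, all answers are "outside". Take a unit vector $f$ such that neither $df$ nor $-df$ is queried. The identity mappings of $\{df\}$ and $\{-df\}$ both produce this run, and on one of them the error is at least $d>\delta_1$. This proves the proposition in that case.

If $K=\infty$, or if a round is left open, then all the data of a member of the family have been chosen.

In the remaining case, $1\le K<\infty$ and only $\varepsilon_K$ and $f_K$ are missing. Put $\varepsilon_K=\delta_K$. The plane $\Pi_K$ contains uncountably many lines through the origin, so one of them contains no nonzero vector of the form $P_{\Pi_K}q_n$. Let $f_K$ be either unit vector of that line.

**Step 3. The answers are correct.** Fix $n$. Clearly $C_n\subset C$. The point $q_n$ is orthogonal to every vector of the system that is chosen after it is queried, with one possible exception: the vector $f_K$ of the last case, when $n>n_K$. In that situation the call is an evaluation. If $q_n\in C$, then $P_{\Pi_K}q_n=\zeta_Kf_K$, so $\zeta_K=0$ by the choice of the line.

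It follows that $q_n\in C$ if and only if $q_n\in C_n$. This includes calls made before the first round, for which $q_n\perp e_0$ and hence $q_n\notin C$. If $n_i$ is undefined when call $n$ is answered, then $n_i\ge n$. In this case the coordinate $\tau_{n_i}$ of $q_n$ is zero, and the $i$th term of (2.3) vanishes. Thus all evaluations are answered correctly.

Suppose that call $n$ is a projection in round $k$. The vectors not yet chosen are $e_i,f_i$ for $i\ge k$ and $g_j$ for $j>n$, and all are orthogonal to $q_n$. Setting their coordinates to zero maps $C$ into $C_n$ and does not increase the distance to $q_n$. Therefore $P_Cq_n=P_{C_n}q_n$.

So the constructed run is the run of the algorithm on $(C,T)$, and (a) holds. In the last case of Step 2, both signs of $f_K$ give this same run. By (3.13), the two minimum-norm fixed points are at distance $2\delta_K$. On one of the two problems the error is therefore at least $\delta_K$, which proves (b). $\square$

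The two bounds match.

**Theorem 3.5.** *Let $H$ be infinite-dimensional, $L\ge1$, $0<d<R$, and let $N\ge1$ be an integer. Let $\Delta_N(d,R)$ be the unique $\delta\in(0,d/2)$ satisfying (1.4), or equivalently*
$$d^2+N\Gamma(\delta)+\delta^2=R^2. \tag{3.14}$$
*Then the least worst-case error on $\mathcal P(L,R,d)$ equals $\Delta_N(d,R)$, both for deterministic $N$-projection algorithms and for deterministic $N$-round algorithms. It is attained by Algorithm 3.1. The lower bound already holds for nonexpansive mappings of compact convex sets.*

*Proof.* The left side of (3.14) increases strictly from $d^2$ to $\infty$, so there is exactly one root. Theorem 3.3(ii) with $\delta=\Delta_N(d,R)$ gives the upper bound.

Now take an $N$-round algorithm and $0<\delta<\Delta_N(d,R)$. Choose $\omega>0$ so that
$$d^2+N\Gamma(\delta)+\delta^2+\omega^2\le R^2.$$
Apply Proposition 3.4 with $\delta_i=\delta$ for $i\le N$ and $\delta_i=\delta/i$ for $i>N$. Since $K\le N$, part (a) shows that the resulting problem belongs to $\mathcal P(1,R,d)\subset\mathcal P(L,R,d)$. Hence no round is left open, and by (b) the error is at least $\delta$. Letting $\delta$ increase to $\Delta_N(d,R)$ completes the argument. $\square$

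**Corollary 3.6.** *Let $H$ be infinite-dimensional, $L\ge1$, $R>0$ and $N\ge1$. For deterministic $N$-projection or $N$-round algorithms, the least worst-case error on $\mathcal P(L,R)$ is*
$$\frac R{\sqrt{5+4\sqrt N}}.$$
*Thus the least number of projections that guarantees error at most $\delta\in(0,R/3]$ is $\big\lceil (R^2/\delta^2-5)^2/16\big\rceil$.*

*Proof.* Let $0<d<R$, $\delta=\Delta_N(d,R)$ and $\lambda=d^2/\delta^2-4>0$. Equation (3.14) becomes
$$\frac{R^2}{\delta^2}=5+\lambda+\frac{4N}\lambda\ge5+4\sqrt N.$$
Equality holds for $d^2=R^2(4+2\sqrt N)/(5+4\sqrt N)$. Theorem 3.5 with this $d$ gives the lower bound.

For the upper bound, the algorithm learns $d$ from its first projection $z=P_C0$. If $0<d<R$, it continues as Algorithm 3.1 with $\delta=\Delta_N(d,R)$. If $d=0$, then $z=0$, and if $d=R$, then $z=x^*$. In these two cases Lemma 2.2 with $v=z$ gives a sequence converging to $x^*$. $\square$

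Our last result shows that the infinitely many projections in (1.3) cannot be avoided, even if their number may depend on the problem.

**Corollary 3.7.** *Let $H$ be infinite-dimensional and $d>0$. Suppose that the estimates of a deterministic algorithm converge strongly to $x^*$ whenever $C$ is compact, $T$ is nonexpansive and $\operatorname{dist}(0,C)=d$. Then on some such problem the algorithm makes infinitely many projections.*

*Proof.* Regard each projection as a round, and apply Proposition 3.4 with $\delta_i=d/(4i)$ and $\omega=1$. The error is zero, so (b) forces $K=\infty$. $\square$

**Remark 3.8.** The optimal limit $\bar y$ need not be a fixed point. Requiring the estimates to stay in $C$ and converge to a fixed point does not change the leading term of the error. Indeed, for fixed $0<d<R$, equation (1.4) gives
$$\Delta_N(d,R)\sim\Big(\frac{d^2(R^2-d^2)}{4N}\Big)^{1/4}\qquad(N\to\infty).$$
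Run Algorithm 3.1 with $\delta=\Delta_N(d,R)$ and no cap on the number of stages, and report $x_j$ in place of $y_j$. By Theorem 3.3, on $\mathcal P(L,R,d)$ it makes at most $N+1+\delta^2/\Gamma(\delta)=N+O(\sqrt N)$ projections. Its limit is a fixed point within $(1+o(1))\Delta_N(d,R)$ of $x^*$.
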